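# Equal-Size Clustering Through Modular Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of dividing $n$ points of a metric space into $k$ clusters of exactly $n/k$ points each, under the $k$-median and $k$-means objectives. To our knowledge, all previous constant-factor algorithms relax the cluster sizes, use extra clusters, or need $k$ or $n/k$ to be small. We give a deterministic polynomial-time algorithm that meets the sizes exactly and whose approximation ratio is an absolute constant.

The proof goes through *modular flows*, in which flow is conserved only up to integers. We reduce equal-size clustering to finding a cheap modular flow, and we approximate the latter by repeatedly contracting the smallest ball in which ordinary flow is expensive.

As a consequence, we obtain constant-factor approximations for $k$-median and $k$-means when every cluster must reproduce the group proportions of the data exactly. The factor depends neither on the number of groups nor on their proportions.

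## 1 Introduction

Many uses of clustering fix the size of the clusters in advance. A distributed learner splits its data evenly among machines and wants similar examples to stay together (Dick et al., 2017). An experimenter with $s$ treatments forms blocks of $s$ similar subjects and randomizes within each block (Karmakar, 2022). Summarizing a data set by $k$ equally weighted prototypes is the same problem.

Clusters of size two can be found by minimum cost matching. For any size $s\ge3$ the problem contains partitioning a graph into stars, and so is NP-hard (Kirkpatrick and Hell, 1978). We ask whether it has a constant-factor approximation, as clustering without size constraints does.

To see the difficulty, place $s+1$ or $s-1$ points at each of $k$ well separated sites. If sizes may be off by one, the cost is zero. With exact sizes, the whole cost comes from moving the remainders. A surplus can cancel a deficit, or $s$ surpluses can be collected into a new cluster. Each collection leaves its own remainder, so the choice recurs at every distance scale. Paying separately for the scales loses a logarithmic factor.

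**Our contributions.** We answer the question affirmatively. In detail, we:

1. Reduce equal-size clustering, for any fixed power of the distances, to minimum cost modular flow (Section 3);
2. Identify a local condition under which ordinary flows are within a constant factor of modular flows (Lemma 8);
3. Give a constant-factor approximation for modular flow (Theorem 15), and hence for equal-size $k$-median and $k$-means (Theorem 16); and
4. Extend the guarantee to clusters with exactly prescribed group proportions (Theorem 17).

The constants are large, and we have not tried to optimize them.

**Related work.** Equal-size $k$-median is the case of uniform capacitated $k$-median in which total capacity equals total demand. The best ratio we know of that respects all constraints is $O(\log k)$, obtained from tree embeddings (Fakcharoenphol et al., 2004; see Adamczyk et al., 2019). The constrained forest algorithm of Goemans and Williamson (1995) yields $O(n/k)$. Constant factors are known with $(1+\epsilon)k$ centers (Li, 2017), with capacities exceeded by a factor $1+\epsilon$ (Byrka et al., 2016; Demirci and Li, 2016), or in time exponential in $k$ (Guttmann-Beck and Hassin, 1998; Cohen-Addad and Li, 2019). In experimental design, Higgins et al. (2016) and Karmakar (2022) approximate a different objective, the largest distance within a block.

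Clustering with prescribed proportions was introduced by Chierichetti et al. (2017). For exact proportions, Bercea et al. (2019) obtain a constant factor for $k$-center, but their guarantees for $k$-median and $k$-means allow additive violations. The recent work of Cheng et al. (2026) also allows such violations. Böhm et al. (2021) handle groups of equal size. For arbitrary exact proportions, Dai et al. (2022) give an $O(\log k)$-approximation for $k$-median. Vakilian (2026) obtains that ratio for the related pairwise balance constraint.

Our proofs borrow several ideas. Lemma 3 is standard filtering (Lin and Vitter, 1992). Rounding cluster sizes along a tree appears in Bercea et al. (2019). Lemma 8 uses the ball construction that Sandier (1998) and Jerrard (1999) developed for Ginzburg–Landau vortices. Our contraction process resembles the moat growing of Goemans and Williamson (1995), and the potential in Lemma 13 is modeled on the widths used by Gupta and Kumar (2015) for Steiner forest.

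## 2 Preliminaries

Let $X$ be a set of $n=ks$ points with a metric $d$. Distinct points may be at distance zero. Fix an integer $p\ge1$. Constants hidden by $O(\cdot)$ depend only on $p$.

**Definition 1 (Equal-size clustering).** The cost of a partition $\mathcal C$ of $X$ is
$$\sum_{C\in\mathcal C}\ \min_{c\in X}\sum_{x\in C}d(x,c)^p .$$
The goal is to minimize this cost over partitions into $k$ sets of size $s$. We write $\mathrm{OPT}$ for the minimum.

The cases $p=1$ and $p=2$ are $k$-median and $k$-means. For any point $c$ of an ambient metric space,
$$\min_{c'\in C}\sum_{x\in C}d(x,c')^p\le\frac1{|C|}\sum_{x,x'\in C}d(x,x')^p\le 2^p\sum_{x\in C}d(x,c)^p .$$
Our results therefore also cover centroids, centers chosen inside each cluster, and the sum of within-cluster distances.

Let $G=(V,E)$ be a connected graph with positive edge lengths $\ell_e$, and orient its edges arbitrarily. A *flow* is a vector $f\in\mathbb R^E$. Its cost is $\sum_e\ell_e|f_e|$, and $\partial f(v)$ is its net outflow at $v$.

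**Definition 2 (Modular flow).** Let $y\in\mathbb Q^V$ be a vector of *charges* with an integer sum. A flow $f$ is *modular* if $y-\partial f\in\mathbb Z^V$. We write $\mathrm{MF}$ for the minimum cost of a modular flow.

Two operations preserve modularity without increasing cost: canceling a cycle in its cheaper direction, and subtracting the nearest integer from some $f_e$. Thus a modular flow can be made to have a forest as its support and to satisfy $|f_e|\le1/2$. If all charges are multiples of $1/s$, so are the values of such a flow.

In a graph with unit lengths, a function $\varphi$ on the vertices is *$L$-Lipschitz* if it changes by at most $L$ across each edge. We write $\langle\varphi,y\rangle=\sum_v\varphi(v)y_v$, and $\operatorname{med}$ for the median of three numbers. The median of three $L$-Lipschitz functions is $L$-Lipschitz.

## 3 Modular flows and equal-size clustering

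In this section we reduce clustering to modular flow. We first gather the points at sites that each hold at least half a cluster.

**Lemma 3.** In polynomial time we can find a set of *hubs* in $X$ and assign each point $x$ to a hub $h(x)$, so that every hub $u$ receives $n_u\ge s/2$ points and $\sum_x d(x,h(x))^p=O(\mathrm{OPT})$.

*Proof.* Let $\rho(x)$ be the least radius of a closed ball around $x$ with at least $s/2$ points. Consider an optimal cluster with center $c$ and cost $\Gamma$. At least half its points are within $(2\Gamma/s)^{1/p}$ of $c$, so each of its points has $\rho(x)\le d(x,c)+(2\Gamma/s)^{1/p}$. Hence $\sum_x\rho(x)^p=O(\mathrm{OPT})$.

Scan the points by increasing $\rho$, and make $x$ a hub if no earlier hub is within $2\rho(x)$. Let $h(x)$ be a nearest hub, so that $d(x,h(x))\le2\rho(x)$. Distinct hubs $u,u'$ are more than $2\max(\rho(u),\rho(u'))$ apart. Therefore every point within $\rho(u)$ of a hub $u$ is assigned to $u$. ∎

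Form the complete graph on the hubs, with lengths $\ell_{uv}=d(u,v)^p$ and charges $y_u=n_u/s$.

**Lemma 4.** For this instance, $s\cdot\mathrm{MF}=O(\mathrm{OPT})$.

*Proof.* For an optimal cluster $C$ with center $c$, let $u_C$ be a hub nearest to $c$. For each $x\in C$ send $1/s$ from $h(x)$ to $u_C$. Then $(y-\partial f)(u)$ counts the clusters with $u_C=u$, so the flow is modular. The cost bound follows from Lemma 3 and
$$d(h(x),u_C)\le2d(h(x),c)\le2d(h(x),x)+2d(x,c).\qquad ∎$$

For the converse we must keep the number of points at each hub nonnegative. When $p>1$, we must also keep each point from traveling along many edges.

**Lemma 5.** A modular flow of cost $\Gamma$ can be turned in polynomial time into an equal-size clustering of cost $O(s\Gamma+\mathrm{OPT})$.

*Proof.* Make the support a forest and root its trees. Let $a_u\in\{0,\dots,s-1\}$ be the number of points in the subtree of $u$, modulo $s$. It is zero at the roots. For any other hub $u$, put $b_u=s-a_u$ and let $\ell_u$ be the length of its parent edge. The upward flow on that edge is $a_u/s$ modulo 1, so
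$$\sum_u\ell_u\min(a_u,b_u)\le s\Gamma .$$

Each non-root hub will either *export* $a_u$ points to its parent or *import* $b_u$ points from it. Fix a hub $v$. Its children with $a_u\le s/2$ export. Scan the other children by decreasing $\ell_u$, keeping a balance that starts at $n_v$. If the balance is at least $b_u$, then $u$ imports and the balance falls by $b_u$. Otherwise $u$ is *forced* to export, and the balance rises by $s-b_u$.

At the $i$th forced export, the values $b_u$ scanned so far sum to more than $n_v+(i-1)s\ge is/2$. Since the lengths are nonincreasing, summation by parts gives
$$\sum_{u\text{ forced}}s\,\ell_u\le2\sum_{u\text{ scanned}}b_u\ell_u .$$
Hence the shipments, weighted by edge length, total at most $3s\Gamma$.

At $v$, the number $n_v$, plus its children's exports, minus their imports, is nonnegative and congruent to $a_v$ modulo $s$. It is therefore at least $a_v$.

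We choose the points to ship from the leaves upward. If $v$ exports, it uses its own points first, and then arriving points that originated at its children. These suffice. Either all arriving points originated at its children, or some child $u$ has sent all $n_u\ge s/2$ of its own points, in which case $n_v+n_u>a_v$. Next $v$ supplies its importing children from what remains. Imported points do not move again.

Every hub ends with a multiple of $s$ points, which we split into clusters centered there. Each point has moved to its hub, then along at most two edges upward and one downward. The cost is thus at most $4^{p-1}\big(\sum_xd(x,h(x))^p+3s\Gamma\big)$. ∎

**Lemma 6.** Suppose all charges are multiples of $1/s$. A polynomial-time $\alpha$-approximation for modular flow with unit lengths gives a $2\alpha$-approximation with arbitrary lengths, in time polynomial in $s$ and the input size.

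*Proof.* If all charges are integers, return the zero flow. Otherwise guess the length $\lambda$ of the longest edge in an optimal forest, by trying all edges. Then $\mathrm{MF}\ge\lambda/s$. Delete longer edges and treat the components separately. For the correct guess, each component has an integer total charge.

Round lengths up to multiples of $\eta=\lambda/(s|V|)$. This raises the optimum by at most $\eta|V|\le\mathrm{MF}$. Replace each edge by a path of at most $s|V|$ edges of length $\eta$, giving the new vertices charge zero. A modular flow is constant modulo 1 along such a path, so it yields a modular flow of no greater cost in the original graph. ∎

## 4 Algorithms

In Sections 4.1–4.4, $G=(V,E)$ is connected and has unit lengths. Fix an optimal modular flow $f^*$, and for $E'\subseteq E$ write $\mu(E')=\sum_{e\in E'}|f^*_e|$. Thus $\mu(E)=\mathrm{MF}$.

The algorithm subtracts an integer vector from $y$ and selects a set $F$ of edges to *buy*. It then routes the remaining charges by an ordinary minimum cost flow in which bought edges are free. Reducing this flow modulo 1 leaves a cost of at most $1/2$ on each bought edge.

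### 4.1 Warmup: thin charges

We begin with a condition under which subtracting integers cannot help much. Let $H$ be a graph with unit lengths, and let $A$ be a set of *grounded* vertices. Put $\varepsilon=1/3000$.

**Definition 7 (Thick and thin).** For $v\notin A$ and an integer $r\ge1$, the *ball* $U(v,r)$ consists of the vertices at distance less than $r$ from $v$ in $H-A$. A *test function* for it is a 1-Lipschitz function $\varphi$ on $H$ that vanishes outside the ball and satisfies $|\varphi|\le r$. The ball is *thick* for charges $q$ if some test function has $\langle\varphi,q\rangle>\varepsilon r$.

For $t\in\{\frac12,1,2,3,\dots\}$, the charges are *$t$-thin* if $|q_v|\le1/2$ for all $v\notin A$ and no ball of radius at most $t$ is thick.

Thickness can be tested by linear programming. Enlarging $A$ only removes test functions, so it preserves thinness. Given $A$ and $t$, define the seminorm
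$$\|q\|=\max\{\langle\varphi,q\rangle:\ \varphi\text{ is 1-Lipschitz},\ \varphi|_A=0,\ |\varphi|\le t\}.$$

**Lemma 8.** If $q$ is $t$-thin, then $\|q\|\le80\,\|q-w\|$ for every integer vector $w$.

*Proof.* For $t=1/2$ we have $\|q\|=\frac12\sum_{v\notin A}|q_v|$, and $|q_v|\le|q_v-w_v|$. So let $t\ge1$.

Put $m=\|w\|$ and let $\varphi$ attain it. By duality and integrality of minimum cost flow, there are an integer flow $M$ and an integer vector $b$ supported outside $A$ such that
$$w=\partial M+b\ \text{ outside }A,\qquad \sum_e|M_e|+t\sum_v|b_v|=m .$$
We will build a function $\psi$ with $\langle\psi,w\rangle=m$ out of test functions whose radii sum to $O(m)$. All distances below are in $H-A$. Let $P$ be the set of vertices outside $A$ that meet an edge with $M_e\ne0$. Then $|P|\le2\sum_e|M_e|$.

*The dense part.* Call a vertex *dense* if at least $t/48$ vertices of $P$ are within distance $t/4$ of it. Choose a maximal set of dense vertices with pairwise distances greater than $t/2$, and add the support of $b$. Call the result $v_1,\dots,v_\nu$. The neighborhoods of radius $t/4$ of the chosen dense vertices are disjoint, so
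$$t\nu\le48|P|+t\sum_v|b_v|\le96m .$$
Let $D$ be the set of vertices within $t/2$ of some $v_i$. It contains all dense vertices and the support of $b$.

Set $\pi_0=0$ and $\pi_i(x)=4\max_{l\le i}(t-\operatorname{dist}(v_l,x))^+$. Let $g_i=\operatorname{med}(-\pi_i,\varphi,\pi_i)$ outside $A$, and $g_i=0$ on $A$. Each $g_i$ is 4-Lipschitz, including on edges into $A$, because $|g_i|\le|\varphi|$. Moreover $(g_i-g_{i-1})/8$ is a test function for $U(v_i,t)$. Thus $\psi_1=g_\nu$ satisfies
$$\langle\psi_1,q\rangle\le8\varepsilon t\nu\le768\,\varepsilon m .$$
The remainder $\xi=\varphi-\psi_1$ is 5-Lipschitz and vanishes on $A\cup D$.

*The sparse part.* Regard the edges of $H-A$ as unit segments, and call a closed metric ball in this space a *disk*. Two intersecting disks of radii $r_1,r_2$ can be *merged* into a disk of radius $r_1+r_2$ containing both. Its center is a point within $r_2$ of the first center and within $r_1$ of the second.

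At time $\tau=0$, place a disk of radius 1 around each vertex of $P\setminus D$. Until time 1, let every radius grow according to $dr/d\tau=r$. Whenever two disks intersect, including at time zero, merge them, one pair at a time. A disk formed from $a$ initial vertices has radius $ae^\tau$.

We claim that $a<t/48$ always. If $t\le48$, every vertex of $P$ is dense and there are no disks. Otherwise, the first disk to violate the claim has $a<t/24$, and so has radius less than $t/8$. Its initial vertices are then dense, which contradicts their lying outside $D$. In particular, all radii stay below $t/16$.

For a disk $B$, let $c_B=0$ if $B$ contains a vertex of $D$ or a neighbor of $A$. Otherwise let $c_B$ be the value of $\xi$ at the first vertex of $B$ in a fixed order. If $B$ has radius $r$, then $|\xi-c_B|\le5(2r+1)\le15r$ on its vertices. Writing $\mathcal B_\tau$ for the disks at time $\tau$, define
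$$\psi_2(x)=\int_0^1\sum_{B\in\mathcal B_\tau}(\xi(x)-c_B)\,\mathbf 1[x\in B]\,d\tau .$$

This function vanishes on $A\cup D$. It also has the same increment as $\xi$ across every edge $xx'$ in the support of $M$:

- If $x\in P\setminus D$ and $x'\notin A$, the two vertices share a disk at all times.
- If $x\in P\setminus D$ and $x'\in A$, the disk containing $x$ always has $c_B=0$.
- If neither vertex is in $P\setminus D$, both functions vanish at both vertices.

Next we show that $\psi_2$ is 35-Lipschitz. At a neighbor of $A$ we have $|\psi_2|\le|\xi|\le5$. Consider an edge $xx'$ of $H-A$. The times when its ends share a disk contribute at most 5 to $|\psi_2(x)-\psi_2(x')|$.

Once $x$ is in a disk, define its *depth* as the radius minus its distance to the center. Depth does not fall in a merge, and otherwise grows at a rate equal to the radius. It is below 1 as long as the disk misses $x'$. The radius therefore integrates to at most 1 over those times, and the terms for $x$ contribute at most 15. The same holds for $x'$, giving 35 in total.

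This argument applies separately to the part of $\psi_2$ supported in one final disk. If that disk has radius $r$, this part divided by 35 is a test function for a ball of radius $\lfloor2r\rfloor+1\le3r\le t$. The final radii sum to at most $e|P|\le6m$. Hence $\langle\psi_2,q\rangle\le630\,\varepsilon m$.

*Combining the parts.* Let $\psi=\psi_1+\psi_2$. It agrees with $\varphi$ on $A$ and on the support of $b$, and has the same increments on the support of $M$. So $\langle\psi,w\rangle=m$, whereas $\langle\psi,q\rangle\le1398\,\varepsilon m\le m/2$. Since $\psi$ is 39-Lipschitz and $|\psi|\le2t$,
$$m/2\le\langle\psi,w-q\rangle\le39\,\|q-w\| .$$
Finally, $\|q\|\le m+\|q-w\|\le79\,\|q-w\|$. ∎

We apply the lemma to contractions of $G$. For $E'\subseteq E$, call the components of $(V,E')$ *cells*. They are the vertices of $G/E'$, and the charge of a cell is the sum of the charges in it. We identify functions on $G/E'$ with functions on $V$ that are constant on cells.

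**Lemma 9.** Suppose $q-y$ is an integer vector, and $q$ is $t$-thin in $G/E'$ with some cells grounded. Let $\varphi$ be 1-Lipschitz on $G/E'$, zero on the grounded cells, and at most $t$ in absolute value. Then
$$\langle\varphi,q\rangle\le80\,\mu(\{e\notin E':e\text{ has an endpoint in the support of }\varphi\}).$$

*Proof.* Ground every cell outside the support of $\varphi$. Apply Lemma 8 with the integer vector $w=q-\partial f^*$. A function admissible for $\|\partial f^*\|$ changes only across the listed edges, and by at most 1. ∎

### 4.2 Contracting thick balls

The algorithm runs in levels $j=0,\dots,J$, where $J=\lceil\log_2|V|\rceil$. Level $j$ has scale $t_j=2^j$ and a set $S_j\subseteq V$ of *seeds*. We use the following notation.

- $E_j$ is the set of edges contracted by the end of level $j$, and $y_j$ is the charge vector at that time.
- $d_j$ is the distance in $G$ when the edges of $E_j$ have length zero.
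- $\delta_j(x)=d_{j-1}(x,S_j)$, which is infinite if $S_j$ is empty.
- The *zone* $Z_j$ is the set of edges with an endpoint $x$ satisfying $\delta_j(x)<12t_j$.

Initially $E_{-1}$, $S_{-1}$ and $Z_{-1}$ are empty, and nothing is grounded. We obtain $y_{-1}$ by subtracting the nearest integer from each charge. It is $t_{-1}$-thin, where $t_{-1}=1/2$.

During level $j$, a cell is *seeded* if it meets $S_j$. To *normalize* a seeded cell is to subtract an integer at one of its seeds, so that the cell's charge lies in $[-\frac12,\frac12]$. Level $j$ proceeds as follows.

1. Toss a fresh coin that shows heads with probability $1/4$. On heads, set $S_j=S_{j-1}$ and contract $Z_{j-1}$. On tails, let $S_j$ consist of one vertex of $S_{j-1}$ from each grounded cell.
2. Normalize the seeded cells and give every cell *credit* zero. For the rest of the level, a cell is grounded exactly when its credit is at least $t_j$.
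3. While the contracted graph has a thick ball of radius at most $t_j$, choose one, $U$, of smallest radius $r$.
   - If $U$ has no seeded cell, add a vertex of its central cell to $S_j$.
   - Contract all edges with an endpoint in $U$.
   - Give the resulting cell credit $r$ plus the credits of the merged cells, and normalize it.

Every cell created in level $j$ is seeded. In Step 1 this holds because a shortest path to a nearest seed stays in the zone. In particular, all steps are well defined, and a cell grounded at the end of level $j-1$ meets $S_{j-1}\cap S_j$.

Each iteration of Step 3 reduces the number of cells. Indeed, if only one cell remains, its normalized charge is zero and no ball is thick. So the level takes polynomial time. At its end $y_j$ is $t_j$-thin, and $y_j-y_{j-1}$ is an integer vector supported on $S_j$.

We also arrange that $y_J$ sums to zero. If some cell is grounded at the end, subtract the integer total at a seed in that cell. This preserves the properties just stated. If no cell is grounded, the constants $\pm t_J$ are test functions. The total is then at most $\varepsilon$ in absolute value, and so is already zero.

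Grounding is what keeps contracted vertices close to the seeds.

**Lemma 10.** Every vertex of a seeded cell at the end of level $j$ has $\delta_j\le10t_j$.

*Proof.* Write $t=t_j$, and measure $\delta_j$ to the seeds chosen so far. We maintain that $\delta_j\le10t$ on all seeded cells, and that $\delta_j\le6t+2\kappa$ on a seeded cell of credit $\kappa$. After Step 2, seeded cells have $\delta_j\le12t_{j-1}=6t$, so both bounds hold.

Consider an iteration of Step 3, after any new seed has been added. Vertices of seeded cells keep their bounds, since credit only increases. Let $x$ lie in an unseeded cell that is being merged. There is a path of at most $2r$ edges from that cell, through $U$, to a seeded cell of $U$. Stop at the first seeded cell on the path. It is not grounded, so its credit $\kappa$ is below $t$. The earlier cells on the path are unchanged from level $j-1$. Therefore
$$\delta_j(x)\le2r+6t+2\kappa\le10t .$$
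The new credit is at least $r+\kappa$, so the other bound holds as well. ∎

**Lemma 11.** $\mathbb E\sum_jt_j|S_j|\le4\cdot10^6\,\mathrm{MF}$.

*Proof.* Let $R_j$ be the sum of the radii chosen in level $j$, with $R_{-1}=0$. When radius $r$ is chosen, the charges are $\max(r-1,\frac12)$-thin. Apply Lemma 9 to half of a test function witnessing thickness. It shows that the edges newly contracted in this iteration have $\mu$-weight at least $\varepsilon r/160$. Each edge is contracted once, so
$$\sum_jR_j\le480000\,\mathrm{MF}.$$

Suppose an iteration of level $j$ adds a seed. All cells of its ball were then present and ungrounded at the end of level $j-1$, with the same charges. The same test function shows that the ball with this center and radius was thick at that time. Hence $r>t_{j-1}$, and Step 3 adds at most $2R_j/t_j$ seeds.

At most $R_{j-1}/t_{j-1}$ cells are grounded at the end of level $j-1$. Writing $a_j=t_j|S_j|$, we obtain
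$$a_j\le2R_j+2R_{j-1}+2a_{j-1}\mathbf 1[\text{heads at level }j].$$
The coin is independent of $a_{j-1}$. Taking expectations and summing gives $\mathbb E\sum_ja_j\le8\,\mathbb E\sum_jR_j$. ∎

The coins allow us to charge each level for the optimal flow in its whole zone.

**Lemma 12.** $\mathbb E\sum_j\mu(Z_j\setminus E_{j-1})\le5\,\mathrm{MF}$.

*Proof.* Fix an edge $e$, and let $j_1<j_2<\cdots$ be the levels with $e\in Z_j\setminus E_{j-1}$. Heads at level $j_i+1$ contracts $e$, so no level after $j_i+1$ is on the list. Hence $j_{m+2}$ exists only if the coins at levels $j_1+1,\dots,j_m+1$ all show tails. Each is tossed after the corresponding $j_i$ is determined, so this has probability at most $(3/4)^m$. The expected length of the list is at most $1+\sum_{m\ge0}(3/4)^m=5$. ∎

### 4.3 Buying edges

A short path in a contracted graph may be long in $G$. We now buy edges to correct this near the seeds. Let $d_F$ be the distance in $G$ when the edges of $F$ have length zero.

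**Lemma 13.** In polynomial time we can find $F\subseteq E$ with $|F|\le800\sum_jt_j|S_j|$ such that, whenever $\sigma\in S_j$ and $d_{j-1}(\sigma,x)\le25t_j$:

1. $d_F(\sigma,x)\le100t_j$; and
2. $d_F(\sigma,x)=0$ if $x\in S_j$.

*Proof.* Start with $F=\emptyset$ and treat the levels in increasing order. Adding edges never destroys either property.

While treating level $j$, define the *width* $\omega(Q)$ of a component $Q$ of $(V,F)$ as the largest $t_i$ with $i\le j$ and $Q\cap S_i\neq\emptyset$, or zero if there is none. Let $\Phi$ be the sum of the widths. Starting level $j$ raises $\Phi$ by at most $t_j|S_j|$. It suffices to show that we buy at most 800 edges per unit decrease in $\Phi$. Write $t=t_j$.

Each edge of $E_{j-1}$ was contracted at some level $i<j$. By Lemma 10, both its endpoints are within $d_{i-1}$-distance $11t_i$ of one seed in $S_i$. They are therefore within $d_F$-distance $100t_i$ of it. Label the edge by the component currently containing that seed.

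Suppose $\sigma,x$ violate property 1, and let $Q_0$ be the component of $\sigma$. Take a path from $\sigma$ to $x$ with at most $25t$ edges outside $E_{j-1}$. We turn it into a walk, measuring lengths in $d_F$.

If some edge of the path has label $Q_0$, go directly from $\sigma$ to the far end of the last such edge. This has length at most $100t_{j-1}=50t$. Then follow the path. On reaching an edge with a label $Q$, go to $Q$, and from there to the far end of the last edge labeled $Q$. This detour has length at most $200\,\omega(Q)$.

No label causes two detours. If $W$ is the total width of the components visited by these detours, the walk has length at most $75t+200W$. It also has length greater than $100t$, so $W>t/8$. Buy the walk. This adds at most $800W$ edges. It lowers $\Phi$ by at least $W$, because these components join $Q_0$, which has the maximum possible width $t$.

Once property 1 holds, repair each violation of property 2 by buying a shortest path in $d_F$. This adds at most $100t$ edges and lowers $\Phi$ by at least $t$. Every purchase merges components, so there are fewer than $|V|$ purchases. ∎

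### 4.4 Routing the remaining charges

We bound the cost of routing $y_J$ through its dual. The plan is to split a dual solution into one piece per level and apply Lemma 9 to each piece.

**Lemma 14.** If $\varphi$ is 1-Lipschitz and constant across the edges of $F$, then
$$\langle\varphi,y_J\rangle\le24000\sum_{j=0}^J\mu(Z_j\setminus E_{j-1})+8000\,\mathrm{MF}.$$

*Proof.* Starting with $\varphi_{-1}=\varphi$, we construct functions $\varphi_j$ such that:

- (a) $\varphi_j$ is 100-Lipschitz and constant on the cells of $E_j$;
- (b) $|\varphi_j-\varphi|\le100t_j$; and
- (c) $\varphi_j=\varphi$ on $S_j$.

Write $t=t_j$. For $x$ with $\delta_j(x)\le12t$, let $\theta(x)$ be the value of $\varphi$ at a seed of $S_j$ nearest to $x$ in $d_{j-1}$. By Lemma 13, $\theta$ is constant across edges between such vertices, and $|\theta-\varphi|\le100t$. Hence $|\theta-\varphi_{j-1}|\le150t$. Put $\gamma(x)=100(\delta_j(x)-10t)^+$ and define
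$$\varphi_j=\begin{cases}\operatorname{med}(\theta-\gamma,\ \varphi_{j-1},\ \theta+\gamma)&\text{where }\delta_j\le12t,\\ \varphi_{j-1}&\text{where }\delta_j\ge12t.\end{cases}$$

The formulas agree where $\delta_j=12t$, since $\gamma=200t$ there. Distances are integers, so both ends of any edge fall under a common formula. Thus $\varphi_j$ is 100-Lipschitz and constant across $E_{j-1}$. By Lemma 10, it equals $\theta$ on every seeded cell. This gives (a) and (c). Wherever the function has changed, its new value lies between $\theta$ and $\varphi_{j-1}$, which gives (b).

Let $\Delta_j=\varphi_{j-1}-\varphi_j$. Since $y_j-y_{j-1}$ is supported on $S_j$, property (c) gives
$$\langle\varphi-\varphi_j,y_j\rangle=\langle\varphi-\varphi_j,y_{j-1}\rangle=\langle\varphi-\varphi_{j-1},y_{j-1}\rangle+\langle\Delta_j,y_{j-1}\rangle .$$
Summing over the levels,
$$\langle\varphi,y_J\rangle=\sum_{j=0}^J\langle\Delta_j,y_{j-1}\rangle+\langle\varphi_J,y_J\rangle .$$

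The function $\Delta_j$ is 200-Lipschitz on $G/E_{j-1}$. It satisfies $|\Delta_j|\le300t_{j-1}$ and is supported where $\delta_j<12t_j$. It also vanishes on every cell grounded at the end of level $j-1$, because such a cell meets $S_{j-1}\cap S_j$. Lemma 9, applied to $\Delta_j/300$, yields
$$\langle\Delta_j,y_{j-1}\rangle\le24000\,\mu(Z_j\setminus E_{j-1}).$$

For the last term, note that $t_J$ exceeds the diameter of $G$. By Lemma 13, all seeds in $S_J$ are joined by $F$, so $\varphi_J$ takes a single value on the grounded cells. Subtract this value, or any value of $\varphi_J$ if no cell is grounded. The inner product is unchanged, since $y_J$ sums to zero. The resulting function is 100-Lipschitz and at most $100t_J$ in absolute value. Lemma 9 now gives $\langle\varphi_J,y_J\rangle\le8000\,\mathrm{MF}$. ∎

**Theorem 15.** Minimum cost modular flow with unit lengths has a deterministic polynomial-time constant-factor approximation.

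*Proof.* Compute $y_J$ and $F$. Find a flow $f$ with $\partial f=y_J$ that minimizes $\sum_{e\notin F}|f_e|$. By linear programming duality, this minimum is the maximum of $\langle\varphi,y_J\rangle$ over the functions in Lemma 14.

The flow is modular because $y-y_J$ is an integer vector. Subtract the nearest integer from its value on each edge of $F$, so that these edges cost at most $|F|/2$ in total. By Lemmas 11–14, the expected cost is at most
$$(400\cdot4\cdot10^6+24000\cdot5+8000)\,\mathrm{MF}\le2\cdot10^9\,\mathrm{MF}.$$
There are only $2^{J+1}\le4|V|$ sequences of coin outcomes. Try all of them and keep the cheapest flow. ∎

Combining Theorem 15 with Lemmas 3–6 proves our main result.

**Theorem 16.** For every fixed integer $p\ge1$, a deterministic polynomial-time algorithm partitions any $ks$ points of a metric space into $k$ clusters of exactly $s$ points, at cost $O(\mathrm{OPT})$. In particular, equal-size $k$-median and $k$-means have constant-factor approximations.

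### 4.5 Prescribed group proportions

Now let $X$ be divided into disjoint groups $X_1,\dots,X_m$, and let $k$ be arbitrary. Call a set *proportional* if each group has the same share in it as in $X$. Let $\mathrm{OPT}_k$ be the least cost of a partition into at most $k$ proportional sets, of any sizes.

**Theorem 17.** For every fixed integer $p\ge1$, a partition into at most $k$ proportional sets of cost $O(\mathrm{OPT}_k)$ can be found in polynomial time.

*Proof.* Let $g=\gcd(|X_1|,\dots,|X_m|)$, $s_i=|X_i|/g$ and $s=\sum_is_i$. The $s_i$ have no common divisor greater than 1. Every proportional set therefore splits into pieces with exactly $s_i$ points of each group $i$. These pieces are the *fairlets* of Chierichetti et al. (2017). Split an optimal solution into fairlets $Y_1,\dots,Y_g$, and let $c_a^*$ be the center that serves $Y_a$.

Apply Theorem 16 with cluster size $s$, ignoring the groups. The $Y_a$ form a feasible solution, so we obtain $g$ clusters of total cost $O(\mathrm{OPT}_k)$. Let their centers be $c_1,\dots,c_g$.

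Form a bipartite multigraph in which each point joins its fairlet to its computed cluster. This graph is $s$-regular, so it splits into $s$ perfect matchings. Give each edge the $p$th power of the distance between the two centers as its weight. By the triangle inequality, the total weight is $O(\mathrm{OPT}_k)$. Renumbering along the lightest matching gives
$$s\sum_ad(c_a,c_a^*)^p=O(\mathrm{OPT}_k).$$
Assigning each $Y_a$ to $c_a$ thus costs $O(\mathrm{OPT}_k)$. One minimum cost flow per group finds an assignment that is at least as cheap and gives every $c_a$ exactly $s_i$ points of group $i$.

We finish with the reduction of Chierichetti et al. (2017). Cluster the points $c_a$, each with weight $s$, around at most $k$ centers using an unconstrained constant-factor algorithm (Gupta and Tangwongsan, 2008). By the last display, this costs $O(\mathrm{OPT}_k)$. Send each computed fairlet to the center chosen for its $c_a$. Unions of fairlets are proportional, and the triangle inequality bounds the total cost by $O(\mathrm{OPT}_k)$. ∎

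## 5 Conclusions

We showed that $k$-median and $k$-means remain approximable within a constant factor when the clusters must have exactly equal sizes, or exactly the group proportions of the data. Both results rest on an approximation algorithm for modular flow.

Our ratio is far too large to serve as a practical guarantee, and finding a small constant is a natural next step. We also do not resolve capacitated $k$-median with spare capacity. There a cluster may be left partly empty at no cost, which modular flows do not capture.
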